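# Integer Taylor coefficients limit function approximation with Clifford gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-qubit data re-uploading model with phase encoding remains universal away from the input $x=0$ when its trainable gates are Clifford gates. Shaya and Pira left open how much accuracy this restriction costs at a given depth. We determine the cost on the whole interval $[-1,1]$, asymptotically in the depth $L$ and with exact constants. The target is any fixed function that vanishes at zero and is the output of a smooth family of one-qubit gates. Suppose that $k$ is the first order at which no Clifford circuit matches its Taylor series, and that $\Delta$ is the smallest mismatch at this order. Then the least error in the $p$-norm is asymptotic to $\mu_{k,p}\Delta L^{-k-1/p}$, where $\mu_{k,p}$ is an extremal constant for entire functions. For a pure input state, the uniform errors for $\frac12\sin x$ and $1-\cos x$ are asymptotic to $1/(2L)$ and $\pi/(2L^2)$. We also find the exact exchange rate between magic and accuracy at order $1/L$. Cumulative magic power $\kappa/L$ lowers the coefficient of $1/L$ by $(1+\sqrt2)\kappa$, until that coefficient vanishes.

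## 1 Introduction

A data re-uploading circuit alternates a gate that encodes the input $x$ with trainable gates, and outputs an expectation value [1]. With the encoding $R_z(x)$, one qubit is already a universal approximator [2]. Shaya and Pira [3] asked which quantum resources the trainable gates must supply, and obtained sharp bounds for coherence, imaginarity and entanglement. They also proved that no magic is needed on $\delta\le|x|\le1$, at a polynomial cost in depth. They left open how much non-Clifford gates gain when the depth is fixed.

On the same punctured domain, Senge [4, Sec. 10.30.57] reports a superattracting recursion and the lower bound $\Omega(D+1/\delta+\log(1/\varepsilon))$ for reproducing circuits of depth $D$ with error $\varepsilon$. Rossi's Solovay–Kitaev theorem for quantum signal processing [5] requires trainable gates that generate a dense group, which the Clifford gates do not. For the error of Clifford circuits on the whole interval, we know only of the enumeration up to depth twelve in [3, Fig. 4].

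The target of that enumeration, $g(x)=(r/2)\sin x$, shows what changes when the origin is included. Here $r$ is the length of the initial Bloch vector. A Clifford circuit can match the value $g(0)=0$, but its slope at zero is an integer multiple of $r$. The error therefore has slope at least $r/2$, and Bernstein's inequality suggests that it must reach about $r/(2L)$ at depth $L$. We prove this lower bound and show that it is attained, including the constant.

The obstruction has a classical counterpart. For polynomials with integer coefficients, integrality of Taylor coefficients at integer points is a standard hypothesis for fast approximation [6–8]. The constructions of that theory use linear combinations, which are not available here. Most of our work goes into the matching upper bound.

**Main contributions.** Our results concern a fixed *admissible* target: the output of a smooth family of gates, with $g(0)=0$ (Section 2.3). Every smooth $g:[-1,1]\to(-r,r)$ with $g(0)=0$ is admissible. For values in $(-r,r)$, the condition $g(0)=0$ is necessary for the uniform error to tend to zero.

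1. **The error of Clifford circuits.** The first Taylor coefficient that Clifford circuits cannot match determines the exponent and the leading constant of the error in every $p$-norm. If all coefficients can be matched, the error decays faster than every power of the depth (Theorem 1). Every positive integer occurs as an exponent of the uniform error, and the mismatch is explicit in the first three orders (Proposition 3.1).

2. **The gain from magic.** With cumulative magic power $\kappa/L$, the least uniform error at depth $L$ is
$$\frac rL\Big(\operatorname{dist}(g'(0)/r,\mathbb Z)-(1+\sqrt2)\kappa\Big)_++o(1/L)$$
(Theorem 2). This is an asymptotically sharp counterpart, for magic, of the three resource bounds in [3].

**Table 1.** Least uniform error on $[-1,1]$ with Clifford trainable gates, as $L\to\infty$.

| Target | First unmatched order $k$ | Mismatch $\Delta$ | Asymptotic error |
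|---|---|---|---|
| $(r/2)\sin x$ | 1 | $r/2$ | $r/(2L)$ |
| $r(1-\cos x)$ | 2 | $r/2$ | $\pi r/(2L^2)$ |
| $r\tanh x$ | 3 | $r/6$ | $\mu_{3,\infty}\,r/(6L^3)$ |

**Outline.** Section 2 fixes the model and notation. Section 3 treats Clifford circuits, and Section 4 treats circuits with a small magic power. Section 5 discusses the scope of the results. The appendices contain the proofs.

## 2 Framework and notation

### 2.1 The one-qubit model

For $v\in\mathbb R^3$ let $R(v)=e^{-\mathrm i v\cdot\sigma/2}$, where $\sigma=(X,Y,Z)$, and let $R_a(t)=R(te_a)$. The Bloch rotation of $V\in\mathrm{SU}(2)$ is $O(V)$. As in [3], the input state is $(\mathbf 1+rZ)/2$ with $0<r\le1$, and the readout is $Z$. A circuit of depth $L$ and its model function are
$$U(x)=V_LR_z(x)\cdots V_1R_z(x)V_0,\qquad f(x)=r\,O(U(x))_{zz}.$$
The function $f$ is a trigonometric polynomial of degree at most $L$.

If all $V_j$ lie in the Clifford group, which has 48 elements in $\mathrm{SU}(2)$, we call $U$ a *word* and $f$ a *Clifford function*. The gates $R_a(\pm x)$ are words of depth one, and every word is a Clifford gate times a product of these. Products and inverses of words are words. Every Clifford function satisfies
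$$f/r\in\mathbb Z[\cos x,\sin x],\qquad f^{(l)}(0)\in r\mathbb Z\quad(l\ge0).\tag{1}$$

### 2.2 Magic power and approximation error

The generalized robustness of magic $M(\rho)$ is the least $t\ge0$ such that $\rho\le(1+t)\tau$ for a mixture $\tau$ of stabilizer states. Following [3], the power of a gate and the cumulative power of a circuit are
$$p_M(V)=\max_\rho\{M(V\rho V^\dagger)-M(\rho)\},\qquad P_M=\sum_jp_M(V_j).$$
The power is subadditive under products, is unchanged by Clifford factors, and vanishes exactly on Clifford gates [3, Sec. 2.3].

For $1\le p\le\infty$, let $\|\cdot\|_p$ be the Lebesgue norm on $[-1,1]$ and $\|\cdot\|_{p,\mathbb R}$ the one on $\mathbb R$. We write $E_{L,p}(g;P)$ for the infimum of $\|f-g\|_p$ over circuits with depth at most $L$ and $P_M\le P$. The error of Clifford circuits is $E_{L,p}(g)=E_{L,p}(g;0)$. We put $(t)_+=\max\{t,0\}$.

### 2.3 Targets and their mismatch

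A target is *admissible* if $g(0)=0$ and $g=r\,O(G)_{zz}$ for an infinitely differentiable map $G:[-1,1]\to\mathrm{SU}(2)$. This includes every model function of an unrestricted circuit that vanishes at zero. For a smooth target with values in $(-r,r)$, one can take $G=R_y(\arccos(g/r))$.

The *contact order* of $g$ is
$$k(g)=\sup\{k\in\mathbb N:\ f-g=O(x^k)\text{ for some Clifford function }f\}.$$
It is at least one, because zero is a Clifford function. If $k=k(g)$ is finite, the *mismatch* $\Delta(g)$ is the minimum of $|(f-g)^{(k)}(0)|/k!$ over Clifford functions with $f-g=O(x^k)$. By (1), the minimum exists and is positive.

### 2.4 Extremal constants

For $k\ge1$ define
$$\mu_{k,p}=\inf\big\{\|u^kF(u)\|_{p,\mathbb R}:\ F\text{ entire of exponential type at most }1,\ F(0)=1\big\}.\tag{2}$$

**Lemma 2.1 (Values of the constants).** *All $\mu_{k,p}$ are finite and positive, and*
$$\mu_{1,\infty}=1,\qquad\mu_{2,\infty}=\pi,\qquad\mu_{k,2}=(2k-1)!!\,\sqrt{(2k+1)\pi}.$$

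These are classical extremal problems. Appendix A.1 includes a short derivation.

## 3 The error of Clifford circuits

**Theorem 1 (Contact order and mismatch determine the error).** *Let $g$ be admissible and $1\le p\le\infty$. If $k=k(g)$ is finite, then*
$$\lim_{L\to\infty}L^{k+1/p}\,E_{L,p}(g)=\mu_{k,p}\,\Delta(g).$$
*If $k(g)=\infty$, then $E_{L,p}(g)=O(L^{-s})$ for every $s$.*

The lower bound in Appendix B magnifies a neighborhood of the origin by the factor $L$. The rescaled errors have a subsequence that converges to an entire function, and (1) forces this function to have a zero of order exactly $k$.

For the upper bound we design a reference product whose output has a nearly extremal error profile, and round it to a word. To keep the constant, the rounding may add only an arbitrarily small fraction to the depth.

Near the origin, we round one short stretch at a time and carry the Taylor series of the error into the next stretch. This is a noncommutative form of sigma-delta quantization [9], a method that Güntürk and Li [10] applied to polynomials with restricted coefficients. It gives no control away from the origin. There, we arrange that the reference product consists of blocks equal to $-\mathbf 1$, and we conjugate the rounded blocks by random Pauli gates, as in randomized compiling [11]. Their product then varies so slowly with $x$ that a word of depth $o(L)$ can undo it. Appendices C–E carry out these steps.

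To compute the contact order, put
$$\phi_{2j+1}=\sin x\,(1-\cos x)^j,\qquad\phi_{2j+2}=\sin^2x\,(1-\cos x)^j\qquad(j\ge0).$$
Since $\phi_l$ vanishes to order exactly $l$, the Taylor series of $g/r$ has a unique formal expansion $\sum_{l\ge1}\alpha_l\phi_l$. Its first coefficients are
$$\alpha_1=\frac{g'(0)}r,\qquad\alpha_2=\frac{g''(0)}{2r},\qquad\alpha_3=\frac{g'''(0)+g'(0)}{3r}.$$

**Proposition 3.1 (Integrality of the coefficients).** *Let $g$ be admissible, and suppose that $\alpha_l$ is its first noninteger coefficient. Then $k(g)\le l$. If $l\le3$, then $k(g)=l$ and*
$$\Delta(g)=\begin{cases}r\operatorname{dist}(\alpha_l,\mathbb Z),&l=1,2,\\ \frac r2\operatorname{dist}(\alpha_3,\mathbb Z),&l=3.\end{cases}$$

The proof is in Appendix A.2. It gives the entries of Table 1; for $r\tanh x$ the coefficients are $1,0,-1/3$. The target $(r/2)\phi_l$ has contact order $l$, attained by $f=0$, so every positive integer occurs.

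The target $(r/2)\sin x$ is asymptotically a hardest admissible target. One unrestricted layer realizes it exactly, whereas Clifford gates need depth $(1+o(1))\,r/(2\varepsilon)$ for uniform error $\varepsilon$. At $L=12$, the asymptotic expression $r/(2L)$ is about $0.042\,r$, and the enumeration in [3] gives $0.054\,r$.

## 4 Magic power and the slope at the origin

A gate of small magic power is close to a Clifford gate. The constant in this comparison sets the exchange rate between magic and accuracy.

**Lemma 4.1 (Magic power of small rotations).** *Rotations about a coordinate axis satisfy $p_M(R_a(t))\le(\sqrt2-1)|t|$. For an arbitrary axis,*
$$p_M(R(v))\ge(\sqrt2-1)|v|-O(|v|^2).$$

**Theorem 2 (Trade-off between magic, depth and error).** *For every admissible $g$ and every $\kappa\ge0$,*
$$\lim_{L\to\infty}L\,E_{L,\infty}(g;\kappa/L)=r\Big(\operatorname{dist}(g'(0)/r,\mathbb Z)-(1+\sqrt2)\kappa\Big)_+.$$

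Appendix F proves both statements. The lower bound replaces each gate by its nearest Clifford gate. The upper bound inserts small rotations into the reference product, where they subtract a multiple of the extremal error profile.

For $(r/2)\sin x$, the term of order $1/L$ disappears exactly when $\kappa$ reaches $(\sqrt2-1)/2$. Magic power $o(1/L)$ gives no gain to leading order.

## 5 Discussion and outlook

The source of the error is a single input, at which the encoding gate is Clifford. For admissible targets, the integrality conditions at this input account for the entire leading term. This is so although the Clifford functions of a given depth form a finite set.

The results are asymptotic for a fixed target. The construction has large constants, and we make no claim about the depth at which it becomes competitive. The results also do not determine the optimal depth on domains that exclude the origin.

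**Open questions.**

1. **Other values at the origin.** For $g(0)=\pm r$, the proof of the lower bound still applies. Our upper bound does not, because it uses the linear response of the readout to a small rotation. Is the constant the same?
2. **Higher coefficients.** Proposition 3.1 gives a necessary condition at every order. Which integer sequences $(\alpha_1,\dots,\alpha_l)$ occur for $l\ge4$?
3. **Higher-order trade-offs.** For contact order $k\ge2$, what is the exact gain from magic power $\kappa L^{-k}$?

# Appendix

Appendix A proves the auxiliary statements. Appendices B–E prove Theorem 1, and Appendix F proves Theorem 2. Distances between gates are in operator norm. We use throughout that errors in the factors of a product of unitaries at most add.

## A Auxiliary results

### A.1 Entire functions

Let $h$ be entire of exponential type at most $\tau$, with $\|h\|_{p,\mathbb R}<\infty$. We use the standard estimates [12, Chaps. 6 and 11]
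$$\|h\|_{\infty,\mathbb R}\le C\tau^{1/p}\|h\|_{p,\mathbb R},\qquad|h(u)|\le e^{\tau|\operatorname{Im}u|}\|h\|_{\infty,\mathbb R},\qquad\|h'\|_{\infty,\mathbb R}\le\tau\|h\|_{\infty,\mathbb R}.\tag{A.1}$$

*Proof of Lemma 2.1.* By averaging, we may take $F$ in (2) real and even. Put $h=u^kF$, so that $h^{(k)}(0)=k!$. Positivity follows from (A.1). Finiteness follows by taking a Schwartz function with spectrum in $[-1,1]$. The last inequality in (A.1) and the example $h=\sin u$ give $\mu_{1,\infty}=1$.

For $k=2$ and bounded $h$, the function $H(w)=h(\sqrt{w^2-\pi^2/4})$ is even, entire and $O(e^{|\operatorname{Im}w|})$. Integrate
$$\frac{w^2H(w)}{(w^2-\pi^2/4)^2\sin w}$$
over circles of radius $(j+\frac12)\pi\to\infty$. The residue theorem gives
$$F(0)=\sum_{j\ge1}c_j(-1)^{j+1}H(j\pi),$$
with summable $c_j>0$ that do not depend on $h$. Each $H(j\pi)$ is a value of $h$ on the real line. Hence $|F(0)|/\|h\|_{\infty,\mathbb R}$ is largest for $H=-\cos w$, where it equals $1/\pi$.

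For $p=2$, write $h(u)=\int_{-1}^1\varphi(t)e^{\mathrm iut}dt$ by the Paley–Wiener theorem. The moments of $\varphi$ of order below $k$ vanish, and the $k$th has modulus $k!$. Thus $|\int P_k\varphi|=(2k-1)!!$ for the Legendre polynomial $P_k$. Since $\int P_k^2=2/(2k+1)$, Cauchy–Schwarz gives
$$\|h\|_{2,\mathbb R}^2=2\pi\int|\varphi|^2\ge\pi(2k+1)\big((2k-1)!!\big)^2.$$
A multiple of $P_k$ attains equality. ∎

### A.2 Taylor coefficients of words

For every $l\ge1$ and $v\in\mathbb Z^3$ there is a word of the form
$$R(vx^l)+O(x^{l+1}).\tag{A.2}$$
For $l=1$, take a product of the gates $R_a(\pm x)$. The group commutator of (A.2) with $R_a(x)$ is $R((v\times e_a)x^{l+1})+O(x^{l+2})$, and leading coefficients add under products. This proves (A.2) by induction. Such commutators are familiar from composite pulses [13].

*Proof of Proposition 3.1.* A Clifford function with $f(0)=0$ is $\pm r$ times an off-diagonal entry of a product of matrices $O(R_a(\pm x))$. These matrices are diagonal modulo $\sin x$. Hence $f/r$ lies in $\sin x\,\mathbb Z[\cos x,\sin x]$, which is the integer span of the $\phi_l$. This proves $k(g)\le l$.

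The leading terms of $\phi_1,\phi_2,\phi_3$ are $x$, $x^2$ and $x^3/2$. It remains to show that every integer triple $(\alpha_1,\alpha_2,\alpha_3)$ occurs.

Consider the Clifford functions $r\,O(W)_{xz}$ with $W(0)=\mathbf 1$. Multiplying $W$ on the right by a word (A.2) with $v=je_y$ adds $jx^l+O(x^{l+1})$ to $O(W)_{xz}$. We can therefore choose $\alpha_1$ and then $\alpha_2$ freely, and afterwards change $\alpha_3$ by any even integer.

To change its parity, multiply on the right by $W'=R_y(-x)R_z(x)R_y(x)$. With $s=\sin x$ and $c=\cos x$,
$$O(W')e_z=\big(-sc(1-c),\ s^2,\ 1-s^2(1-c)\big).$$
Since $O(W)_{xy}=jx+O(x^2)$ for an integer $j$, this adds $(j-\frac12)x^3+O(x^4)$. It thus changes $\alpha_3$ by $2j-1$. ∎

## B The lower bound

**Theorem 1 (lower bound, restated).** *If $g$ is admissible and $k=k(g)<\infty$, then $\liminf L^{k+1/p}E_{L,p}(g)\ge\mu_{k,p}\Delta(g)$.*

*Proof.* Let $f_L$ be Clifford functions of depth at most $L$. Suppose that $L^{k+1/p}\|f_L-g\|_p\to c<\infty$ along a subsequence.

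Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one near zero. The frequencies of $f_L$ lie in $[-L,L]$, and its Fourier coefficients are bounded by $r$. At frequencies $|t|\ge L+\sqrt L$, the Fourier transform of $\chi(f_L-g)$ and each of its derivatives are therefore $O(|t|^{-s})$ for every $s$, uniformly in $L$.

A smooth truncation of this transform gives a function $b_L$ of exponential type at most $L+2\sqrt L$. The difference $b_L-\chi(f_L-g)$ is $O(L^{-s})$ for every $s$, both in the $p$-norm and in each derivative at zero. Put $h_L(u)=L^kb_L(u/L)$. Then
$$\|h_L\|_{p,\mathbb R}\le c+o(1),\qquad h_L^{(l)}(0)=L^{k-l}(f_L-g)^{(l)}(0)+o(1).\tag{B.1}$$
By (A.1) and Montel's theorem, a further subsequence converges locally uniformly to an entire function $h$ of type at most one. Its $p$-norm is at most $c$.

For $l<k$, the definition of $k$ and (1) give $(f_L-g)^{(l)}(0)\in r\mathbb Z$. By (B.1) these numbers tend to zero, so they eventually vanish. Thus $f_L-g=O(x^k)$, and hence $|(f_L-g)^{(k)}(0)|\ge k!\,\Delta(g)$.

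In the limit, $h=u^kF$ with $|F(0)|\ge\Delta(g)$. Definition (2) gives $c\ge\mu_{k,p}\Delta(g)$. ∎

## C Corrections away from the origin

In Appendices C–E, $L$ tends to infinity. Constants in estimates may depend on the target and on fixed parameters, but not on $L$, on $x$ or on the position in the circuit.

A family of smooth functions or maps $H$ has *bandwidth* $D$ if $\|H^{(s)}\|_\infty=O(D^s)$ for every fixed $s\ge0$. This property is preserved by inverses of gates, by products of boundedly many factors, and by composition with a fixed smooth function on a compact set.

The first lemma refines the gate synthesis of [3]. A superattracting recursion for the same purpose is reported in [4].

**Lemma C.1 (Constant gates).** *There is a constant $C$ with the following property. For $V\in\mathrm{SU}(2)$ and $\delta,\varepsilon\in(0,1/3)$, put $\ell=C\delta^{-4}\log^C(1/\varepsilon)$. Some word of depth at most $\ell$ is within $\varepsilon$ of $V$ for $\delta\le|x|\le1$, and within $\varepsilon$ of $\mathbf 1$ for $|x|\le1/\ell$.*

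*Proof.* The proof of Theorem 4 in [3, App. F] establishes the following. For every gate $V$ and every fixed accuracy, a word of depth $O(\delta^{-4})$ approximates $R_z(\phi(x))VR_z(-\phi(x))$ on $\delta\le|x|\le1$, for some real function $\phi$. For the diagonal gate $T=R_z(\pi/4)$, this word approximates $T$ itself.

We improve the accuracy by a Newton iteration. Let $S=T^2$, and let $\mathcal B$ be the ring of integer combinations of Bloch rotations of Clifford$+T$ circuits. It contains $\mathbf 1+O(R_z(\pi))=2e_ze_z^{\mathsf T}$, and hence all $2e_ae_b^{\mathsf T}$. It therefore contains $4\,O(U)_{zz}\,e_ae_b^{\mathsf T}$ for every such circuit $U$.

Now $O(R_y(\pi/4))_{zz}=1/\sqrt2$ and $O(USU^\dagger)_{zz}=O(U)_{zz}^2$, so the entry $1/16$ also occurs. It follows that $\mathcal B$ contains all matrices over $\mathbb Z[1/2]$, and then all matrices over $\mathbb Z[1/\sqrt2]$. The determinant of $\mathbf 1+O(T)$ is $2\sqrt2(1+\sqrt2)$, a unit of the latter ring. Consequently
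$$(\mathbf 1+O(T))^{-1}=\sum_in_i\,O(u_i(T))$$
for finitely many integers $n_i$ and Clifford$+T$ circuits $u_i(T)$.

If $U=R(v)T$, then $U^2S^{-1}=R(v+O(T)v)+O(|v|^2)$. Hence
$$\Psi(U):=\Big[\prod_i\big(u_i(U)\,U^2S^{-1}\,u_i(U)^{-1}\big)^{-n_i}\Big]U=T+O(|v|^2).$$
The map $\Psi$ sends words to words and multiplies the depth by at most a constant. Starting from a sufficiently small fixed error, $O(1+\log\log(1/\varepsilon))$ iterations give accuracy $\varepsilon$.

By the Solovay–Kitaev theorem, every gate is within $\varepsilon$ of a Clifford$+T$ circuit of length polylogarithmic in $1/\varepsilon$ [14, App. 3]. Substituting our word for $T$ proves the claim on $\delta\le|x|\le1$.

To control the word near zero, note that every gate is both a commutator and a 48th power. Write $V$ as a balanced iterated commutator with $j=\lceil\log_2\log_2(1/\varepsilon)\rceil$ levels, whose $2^j$ entries are 48th powers $V_i^{48}$. Replace each $V_i$ by a word of accuracy $\varepsilon/(48\cdot4^j)$. For suitable $C$, the total depth is at most $\ell$.

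Each entry now equals $\mathbf 1$ at $x=0$ and has depth at most $\ell/4$. It is therefore within $1/4$ of $\mathbf 1$ for $|x|\le1/\ell$. The inequality
$$\|UVU^{-1}V^{-1}-\mathbf 1\|\le2\|U-\mathbf 1\|\,\|V-\mathbf 1\|$$
bounds the final distance from $\mathbf 1$ by $2^{-2^j}\le\varepsilon$. ∎

**Lemma C.2 (Smooth corrections).** *Fix $a,n>0$. Let $\delta$ be of order $L^{-a}$, and let $1/\delta\le D\le L$. Suppose that a smooth map $H:[-1,1]\to\mathrm{SU}(2)$ has bandwidth $D$ on $\delta/2\le|x|\le1$ and is within $O(L^{-n})$ of $\mathbf 1$ on $|x|\le\delta$. Then a word of depth $O(D\delta^{-17})$ is within $O(L^{-n})$ of $H$ on $[-1,1]$.*

*Proof.* Multiply $\log H$ on $|x|\le\delta$ by a smooth cutoff, and then replace $\delta$ by $\delta/4$. We may thus assume that $H=\mathbf 1$ on $|x|\le2\delta$ and that $H$ has bandwidth $D$ everywhere.

*Reduction to one axis.* Divide $[-1,1]$ into equal intervals $I$ whose length is of order $1/D$ and at most $\delta/2$. Let $I^*$ be the concentric enlargement of $I$ by the factor $3/2$. Choose cutoffs $\chi_I$ of bandwidth $D$ that are supported in $I^*$ and equal one on $I$.

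The curve $H(I^*\cap[-1,1])$ has bounded length, so it avoids a ball of fixed radius in the three-sphere $\mathrm{SU}(2)$. Let $R(v_I)$, with $|v_I|\le2\pi$, be antipodal to the center of this ball. The principal logarithm gives $H=R(v_I)R(u_I(x))$ on $I^*$, where $u_I$ has bandwidth $D$. If $H=\mathbf 1$ on $I^*$, take $v_I=u_I=0$.

Summing over every second interval, define
$$H_1=R\Big(\sum\chi_Iv_I\Big)R\Big(\sum\chi_Iu_I\Big).$$
The supports in these sums are disjoint, so $H_1=H$ on the selected intervals. Moreover, $H_1(x)=\mathbf 1$ whenever $H(x)=\mathbf 1$, because then $u_I(x)=-v_I$.

Apply the same construction to $H_1^{-1}H$ with the remaining intervals. By the two properties just noted, the resulting map equals $H_1^{-1}H$ everywhere. Thus $H$ is a product of four maps $R(v(x))$, where $v$ has bandwidth $D$ and vanishes on $|x|\le\delta$.

Write $R(v)=R(v/j)^j$ for a large constant $j$, and use the coordinates $R_x(h_1)R_y(h_2)R_z(h_3)$ near the identity. Up to Clifford conjugation, it suffices to treat $H=R_z(h)$, where $h$ has bandwidth $D$ and vanishes on $|x|\le\delta$.

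*One axis.* Fix a large $s$. Extend $h$ by its Taylor polynomials of degree $s$ at $\pm1$, cut off on the scale $1/D$. This gives a $2\pi$-periodic function with the same derivative bounds up to order $s$.

Jackson's theorem [15, Chap. III] gives a trigonometric polynomial $P$ of degree $D'=\lceil D\delta^{-1/2}\rceil$ within $O((D/D')^s)=O(L^{-2n})$ of $e^{-\mathrm ih/4}$. After rescaling, $|P|\le1$. The Fejér–Riesz theorem gives a trigonometric polynomial $Q$ of degree at most $D'$ with $|P|^2+|Q|^2=1$. In particular, $Q=O(L^{-n})$.

By [2, Lemma 3], for any such pair the matrix
$$\begin{pmatrix}P&-Q\\ \overline Q&\overline P\end{pmatrix}$$
is an unrestricted circuit of depth $2D'$. This circuit is within $O(L^{-n})$ of $R_z(h/2)$.

Let $\Sigma$ be the word of Lemma C.1 for $R_x(\pi)$, $\delta$ and accuracy $L^{-n}$, with depth bound $\ell$. Use that lemma again to replace each gate of the unrestricted circuit, with accuracy $L^{-n}/D'$ on $|x|\ge1/\ell$. The resulting word $W$ has depth $D'\ell^4\log^{O(1)}L=O(D\delta^{-17})$.

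Finally we use a commutator as a switch, in the manner of Barrington [16]. Up to errors $O(L^{-n})$, the word $W\Sigma W^{-1}\Sigma^{-1}$ behaves as follows.

- On $|x|\ge\delta$ it equals $R_z(h)$.
- On $1/\ell\le|x|\le\delta$ it equals $\mathbf 1$, because $W$ does.
- On $|x|\le1/\ell$ it equals $\mathbf 1$, because $\Sigma$ does. ∎

## D Rounding a product to a word

### D.1 Taylor polynomials

Fix $m\ge1$. The *jet* of a smooth map is its Taylor polynomial of degree $m$ at zero. Jets of maps into $\mathrm{SU}(2)$ with value $\mathbf 1$ at zero form a group. Each element has a unique representative $R(v_1x+\dots+v_mx^m)$, and we identify it with this map.

Let $\mathcal C$ be the set of jets with all $v_l\in[-1,1]^3$. It is compact and closed under inverses. Let $\Gamma$ be the subgroup of jets of words. It is discrete, because the $l$th derivative at zero of a product of gates $R_a(\pm x)$ has entries in $2^{-l}\mathbb Z[\mathrm i]$.

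Multiplication by a word (A.2) adds an arbitrary integer vector to $v_l$ and preserves $v_1,\dots,v_{l-1}$. Reducing the coefficients in order shows that every jet lies in $\mathcal C\Gamma$.

The first part of the next lemma is a case of the standard word-length estimate in nilpotent groups [17].

**Lemma D.1 (Depth of a jet).** *Let $\lambda\ge1$. An element of $\Gamma$ with $v_l\in[-\lambda^l,\lambda^l]^3$ for all $l$ is the jet of a word of depth $O(\lambda)$. If $q\ge1$ is an integer, $\Lambda,\Lambda'\in\mathcal C$ and $\Lambda R_z(\pm qx)\Lambda'\in\Gamma$, then this element is the jet of a word of depth at most $q+O(q^{1-1/m})$.*

*Proof.* Let $\mathcal C_j$ be the image of $\mathcal C$ under the substitution $x\mapsto2^jx$. Every element of $\mathcal C_1$ lies in $\mathcal C\gamma$ for some $\gamma$ in the finite set $\Gamma\cap\mathcal C\mathcal C_1$.

The substitution sends a word to a word with $2^j$ times the depth. Every element of $\mathcal C_{j+1}$ is therefore an element of $\mathcal C_j$ times the jet of a word of depth $O(2^j)$. Iterating, and using that $\Gamma\cap\mathcal C$ is finite, proves the first claim.

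For the second claim, consider $[R_z(\mp qx)\Lambda R_z(\pm qx)]\Lambda'\in\Gamma$. Both factors have coefficients $v_l=O(q^{l-1})$. This is $O(\lambda^l)$ for $\lambda=q^{1-1/m}$ and $l\le m$. After the substitution $x\mapsto x/\lambda$ the factors are bounded, and so is their product. Apply the first claim and multiply by $R_z(\pm qx)$. ∎

### D.2 Products of cells

Fix $n\ge1$, $0<a<1/128$, $\eta>0$ and an integer $m\ge(n+1)/a$. Choose $q$ so that the last bound in Lemma D.1 is at most $(1+\eta)q$. Put
$$\delta=L^{-a},\qquad K=q\lceil\delta^{-19}\rceil.$$
Let $\chi$ be a cutoff of bandwidth $1/\delta$ with values in $[0,1]$, equal to one on $|x|\le\delta$ and zero on $|x|\ge2\delta$.

A *junction* is a map $H$ of bandwidth $1/\delta$ with $H(0)=\mathbf 1$ that agrees on $|x|\le\delta$ with a map $H^0$ of bandwidth one on $[-1,1]$. A *cell* is a product
$$H''R_z(\pm Kx)H'R_z(\pm Kx)H$$
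with three junctions that equals $-\mathbf 1$ on $2\delta\le|x|\le1$.

**Lemma D.2 (Rounding).** *Let $B=Q_J\cdots Q_1$ be a product of cells with $JK=O(L)$. Let $G$ be a fixed smooth map, and suppose that $GB$ has the jet of a word.*

*(a) A word of depth at most $2(1+\eta)JK+o(L)$ is within $O(L^{-n})$ of $GB$ on $[-1,1]$.*

*(b) Let $B'$ arise by multiplying some junctions on the left by $R(\chi\theta_j)$, for constant vectors $\theta_j$ with $\sum|\theta_j|=O(1)$. Then $GB'$ is within $O(L^{-n}+\delta\sum|\theta_j|)$ of a circuit with the same depth bound. This circuit consists of Clifford gates, encoding gates and one copy of each $R(\theta_j)$.*

*Proof.* The gate $G(0)$ is Clifford, so we may assume that it is $\mathbf 1$.

*Rounding near the origin.* Replace every junction $H$ by $H^0$, and split every $R_z(\pm Kx)$ into factors $R_z(\pm qx)$. Together with $G$, this gives a product $\Phi_t\cdots\Phi_1$ that has the jet of $GB$.

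Choose $\Lambda_i\in\mathcal C$ such that the jet of $\Lambda_i\Phi_i\cdots\Phi_1$ lies in $\Gamma$. By hypothesis we can take $\Lambda_0=\Lambda_t=\mathbf 1$. Then $\Lambda_i\Phi_i\Lambda_{i-1}^{-1}$ has the jet of a word $W_i$. By Lemma D.1, its depth can be taken at most $(1+\eta)q$ if $\Phi_i=R_z(\pm qx)$, and $O(1)$ otherwise. The total depth is at most $2(1+\eta)JK+O(J+1)$.

Define $\tilde\Phi_i=\Lambda_i^{-1}W_i\Lambda_{i-1}$ on all of $[-1,1]$. These maps have bandwidth one and the same jets as the $\Phi_i$. Hence
$$W_t\cdots W_1=\tilde\Phi_t\cdots\tilde\Phi_1,\qquad\|\tilde\Phi_i(x)-\Phi_i(x)\|=O(|x|^{m+1}).\tag{D.1}$$
On $|x|\le6\delta$, the last bound is $O(L^{-n-1})$.

*Restoring the junctions.* To insert a map $Y$ between $\tilde\Phi_{i+1}$ and $\tilde\Phi_i$, we insert a word approximating $\Lambda_iY\Lambda_i^{-1}$ between $W_{i+1}$ and $W_i$. Suppose that $Y$ has bandwidth $1/\delta$ and is within $O(L^{-n-1})$ of $\mathbf 1$ on $|x|\le\delta$. By Lemma C.2, the insertion costs depth $O(\delta^{-18})$ and error $O(L^{-n-1})$. Any $O(J+1)$ such insertions cost depth $O(L\delta)=o(L)$ and error $O(L^{-n})$, so we treat them as exact.

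With $Y=H\tilde\Phi_i^{-1}$ we restore each junction $H$, and we restore $G$ in the same way. Each cell is now replaced by a map $\tilde Q_i$ of bandwidth $K$. By (D.1), $\tilde Q_i$ is within $O(KL^{-n-1})$ of $Q_i$ on $|x|\le6\delta$.

*Random conjugation.* Let $\psi$ have bandwidth $1/\delta$, vanish on $|x|\le2\delta$ and equal one on $|x|\ge3\delta$. Choose $v_i$ independently and uniformly from $\{0,e_x,e_y,e_z\}$, and put $\Theta_i=R(\pi\psi v_i)$. Further insertions produce
$$\tilde B=A_J\cdots A_1,\qquad A_i=\Theta_i\tilde Q_i\Theta_i^{-1}.$$
At every input, either $\Theta_i=\mathbf 1$ or $Q_i=-\mathbf 1$. Thus $\tilde B$ is within $O(L^{-n})$ of $B$ on $|x|\le6\delta$, for every choice of the $v_i$.

For $|x|,|y|\ge3\delta$, averaging over the Pauli gates gives
$$\mathbb E\,A_i(y)^\dagger A_i(x)=c_i(x,y)\mathbf 1,\qquad c_i(x,y)=\tfrac12\operatorname{Tr}\big(\tilde Q_i(y)^\dagger\tilde Q_i(x)\big).$$
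By independence, the Hilbert–Schmidt norm satisfies
$$\mathbb E\|\tilde B^{(s)}(x)\|_{\mathrm{HS}}^2=2\,\partial_x^s\partial_y^s\prod_ic_i(x,y)\Big|_{y=x}.$$
Each $c_i$ is real and attains its maximum, one, on the diagonal. Its first derivatives therefore vanish there. In a nonzero term of the Leibniz expansion, every differentiated factor receives at least two derivatives, so at most $s$ factors are differentiated. The expectation is thus $O(J^sK^{2s})=O((KL)^s)$.

Integrate over $3\delta\le|x|\le1$, and apply Markov's inequality with failure probability $2^{-s-1}$ for each $s\ge1$. Some choice of the $v_i$ satisfies $\int\|\tilde B^{(s)}\|_{\mathrm{HS}}^2=O((KL)^s)$ for all $s$. On each of the two intervals, the inequality $\|u\|_\infty^2\le C(\|u\|_2^2+\|u\|_2\|u'\|_2)$ gives
$$\|\tilde B^{(s)}\|_\infty=O\big((KL)^{s/2+1/4}\big).$$
So $\tilde B$ has bandwidth $(KL)^{3/4}$ on $|x|\ge3\delta$.

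*The final correction.* The map $B$ is constant on $|x|\ge3\delta$. Lemma C.2, with $6\delta$ in place of $\delta$, therefore allows us to insert $B\tilde B^{-1}$ between $G$ and $\tilde B$. The additional depth is
$$O\big((KL)^{3/4}\delta^{-17}\big)=O(L^{3/4+32a})=o(L).$$
This proves (a).

For (b), use the same $\Lambda_i$ and $W_i$. Insert the gate $R(\theta_j)$ directly to the left of the word $W_i$ that represents the affected junction $H$. In (D.1), this multiplies $\tilde\Phi_i$ on the left by $R(O(\Lambda_i)^{\mathsf T}\theta_j)$.

Restore this factor to $R(\chi\,O(\Lambda_i)^{\mathsf T}\theta_j)H$ instead of $H$. The modified cells still equal $-\mathbf 1$ on $|x|\ge2\delta$, so the rest of the proof is unchanged. Since $\Lambda_i=\mathbf 1+O(\delta)$ on the support of $\chi$, the restored factor is within $O(\delta|\theta_j|)$ of $R(\chi\theta_j)H$. ∎

## E The upper bound

**Proposition E.1 (Prescribing the error profile).** *Let $g$ be admissible, and let $f_0$ be a Clifford function with $f_0-g=rdx^k+O(x^{k+1})$, where $k\ge1$ and $d\in\mathbb R$. Let $0<\eta<1$. Let $\xi,\zeta$ be real smooth functions with compact support in $(-\eta,1)$ and $\int\xi=1$. Put*
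$$h(u)=d\,u^k\int\xi(t)\cos(ut)\,dt-\int\zeta(t)\sin(ut)\,dt.$$
*For large $L$ there are circuits of depth at most $(1+6\eta)L$ whose model functions satisfy*
$$\sup_{|u|\le L}\big|L^k(f_L-g)(u/L)-rh(u)\big|\to0.$$
*Apart from Clifford and encoding gates, they contain only rotations about a coordinate axis. The absolute values of these angles sum to $(\int|\zeta|+o(1))L^{-k}$. If $\zeta=0$, the circuits are words, and $L^{k+1/p}\|f_L-g\|_p\to r\|h\|_{p,\mathbb R}$ for every $p$.*

*Proof.* We use the notation of Appendix D.2 with
$$n=k+2,\qquad b=20n+2,\qquad a=\frac1{400(b+2)}.$$
In particular, $K^{b+2}=O(L^{1/20})$.

*A family of gates for the target.* Let $W_0$ be a word with model function $f_0$. Since $f_0(0)=0$, the vector $O(W_0(0))^{\mathsf T}e_z$ is one of $\pm e_x,\pm e_y$. The same holds for
$$e=e_z\times O(W_0(0))^{\mathsf T}e_z\qquad\text{and}\qquad e'=e_z\times e.$$
At $x=0$ we have $O(W_0R(-\vartheta e))_{zz}=-\sin\vartheta$. The implicit function theorem gives a smooth $\vartheta(x)=dx^k+O(x^{k+1})$ such that $G=W_0R(-\vartheta e)$ has output $g$ near zero.

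Let $G_1$ be a smooth map with output $g$ on $[-1,1]$. Near zero we have $|g|<r$, so Euler angles give $G=R_z(\gamma_1)G_1R_z(\gamma_2)$ with smooth $\gamma_1,\gamma_2$. Extending these two functions smoothly defines $G$ on $[-1,1]$, with output $g$ everywhere.

*The reference product.* Put
$$\beta=\chi x^b+(1-\chi)\pi,\qquad w=R_y(\beta)R_z(Kx).$$
On $|x|\ge2\delta$ the trace of $w$ vanishes, so $w^2=-\mathbf 1$. Choose an even $N$ with $NK=L+O(K)$, and let $N_0$ be the least even integer with $N_0\ge\eta N$. Set $\xi_j=\xi(j/N)/\sum_i\xi(i/N)$.

For a vector polynomial $\omega(x)=d\,e\,x^k+\sum_{k<l\le m}\omega_lx^l$, define
$$B=w^{-N_0}\prod_{j=-N_0}^{N-1}\big(R(\chi\xi_j\omega)\,w\big)=\Big[\prod_{j=-N_0}^{N-1}w^jR(\chi\xi_j\omega)w^{-j}\Big]w^N,\tag{E.1}$$
where $j$ increases from left to right.

Since $\sum\xi_j=1$ and $b>k$, the map $GB$ agrees through order $k$ with the word $W_0R_z(NKx)$. Suppose that it agrees through order $l-1$ with a word $W$. Then $W^{-1}GB$ agrees through order $l$ with $R(vx^l)$ for some vector $v$. Changing $\omega_l$ shifts $v$ by the same amount and preserves the lower orders. Choose $\omega_l\in[0,1)^3$ so that $v\in\mathbb Z^3$. By (A.2), $GB$ then agrees with a word through order $l$.

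By induction, we obtain an $\omega$ with bounded coefficients for which $GB$ has the jet of a word. The first expression in (E.1) is a product of $N/2+N_0$ cells, so Lemma D.2 applies.

Let $B'$ arise by inserting $R(\chi\theta_j)$ to the left of each $R(\chi\xi_j\omega)$, where
$$\theta_j=L^{-k}N^{-1}\zeta(j/N)\,e'.$$
Lemma D.2 approximates $GB'$ at depth at most $(1+\eta)(1+2\eta)L+o(L)$. The error is $O(L^{-n}+\delta L^{-k})$, and the second term is absent if $\zeta=0$.

*The axis of $w$.* We have $w=\cos\frac\beta2\cos\frac{Kx}2\,\mathbf 1-\mathrm i\,\mathbf w\cdot\sigma$, where
$$\mathbf w=\Big(\sin\tfrac\beta2\sin\tfrac{Kx}2,\ \sin\tfrac\beta2\cos\tfrac{Kx}2,\ \cos\tfrac\beta2\sin\tfrac{Kx}2\Big).$$
Its length is at least $|\sin(Kx/2)|$ and at least $\sin(\beta/2)$. Since $x^b\le\beta\le\pi$,
$$|\mathbf w|\ge K|x|/\pi\quad(|x|\le\pi/K),\qquad|\mathbf w|\ge K^{-b}\quad(\pi/K\le|x|\le1).\tag{E.2}$$

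The smooth vector $\mathbf w/x$ has length at least $K^{-b}$, and its $s$th derivative is $O(K^{s+1})$. Its direction $\hat{\mathbf w}$ therefore has bandwidth $K^{b+2}$. On $|x|\le1/K$, this direction is proportional to
$$\Big(\tan\tfrac{x^b}2,\ \tan\tfrac{x^b}2\cot\tfrac{Kx}2,\ 1\Big).$$
Hence $\hat{\mathbf w}(0)=e_z$, and $\hat{\mathbf w}'=O(|x|^{b-2})$ on this interval.

Define $A$ by $A(0)=\mathbf 1$ and $A'=-\frac{\mathrm i}2\big((\hat{\mathbf w}\times\hat{\mathbf w}')\cdot\sigma\big)A$. Then $O(A)e_z=\hat{\mathbf w}$, so that
$$A^{-1}wA=R_z(\Omega),\qquad|\sin(\Omega/2)|=|\mathbf w|.$$
The map $A$ has bandwidth $L^{1/20}$, and $A-\mathbf 1=O(|x|^{b-1})=O(L^{-n})$ on $|x|\le L^{-1/20}$.

By Lemma C.2, both $A$ and $GA^{-1}G^{-1}$ are within $O(L^{-n})$ of words of depth $O(L^{9/10})$. Multiplying the circuit for $GB'$ by these words on the right and left gives our final circuit. It approximates $GA^{-1}B'A$, and for large $L$ its depth is at most $(1+6\eta)L$. It remains to compute the output $f_*$ of $GA^{-1}B'A$.

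*Decay of the error.* Fix $x$, and put $\epsilon=|x|^k+L^{-k}$. By (E.1), $A^{-1}B'A=\Pi(0)R_z(N\Omega)$, where
$$\Pi(\tau)=\prod_{j\in\mathbb Z}R_z(j\Omega)\,C\Big(\frac{j+\tau}N\Big)\,R_z(-j\Omega),$$
$$C(t)=A^{-1}R\Big(\frac{\chi\,\zeta(t)\,e'}{NL^k}\Big)R\Big(\frac{\chi\,\xi(t)\,\omega}{\sum_i\xi(i/N)}\Big)A.$$
Only $O(N)$ factors differ from $\mathbf 1$. The function $C-\mathbf 1$ and each of its derivatives in $t$ are $O(\epsilon/N)$. Thus $\Pi-\mathbf 1=O(\epsilon)$, and the Leibniz rule gives $\partial_\tau^s\Pi=O(\epsilon N^{-s})$ for $s\ge1$.

Shifting the index gives $\Pi(\tau+1)=R_z(-\Omega)\Pi(\tau)R_z(\Omega)$. The off-diagonal entry therefore satisfies $\Pi_{10}(\tau+1)=e^{-\mathrm i\Omega}\Pi_{10}(\tau)$. An $s$th finite difference is bounded by the supremum of the $s$th derivative, so
$$|e^{-\mathrm i\Omega}-1|^s\,|\Pi_{10}(0)|=O(\epsilon N^{-s})\qquad(s\ge0).\tag{E.3}$$

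Write $\Pi=\Pi(0)$. The error of the output is
$$f_*-g=r\,\big(O(G)^{\mathsf T}e_z\big)\cdot\big(O(\Pi)e_z-e_z\big),\tag{E.4}$$
which is at most $2r|\Pi_{10}|$ in absolute value.

For $|x|\le\pi/K$, use (E.2) and (E.3) with $s=0$ and $s=n$. For larger $|x|$, the quantity $N|\mathbf w|$ exceeds $L^{1/2}$ when $L$ is large, and we use $s=2n$. Since $n=k+2$, both cases give
$$L^k|(f_*-g)(u/L)|=O\big((1+|u|)^{-2}\big)\qquad(|u|\le L).\tag{E.5}$$

*The limit.* Let $x=u/L$ with $u$ bounded. Then $\chi=1$ and $A=\mathbf 1+O(L^{1-b})$, and we can take $\Omega=Kx+O(L^{1-b})$. Hence $j\Omega=uj/N+o(1)$, uniformly in the relevant $j$.

Expanding the product to first order gives $O(\Pi)e_z-e_z=v\times e_z+O(L^{-2k})$. Here $v$ is the sum of the rotation vectors of the factors. It is a Riemann sum, and
$$L^kv\to\int O(R_z(ut))\big(d\,u^k\xi(t)\,e+\zeta(t)\,e'\big)\,dt.$$
By (E.4), $L^k(f_*-g)$ has the same limit as $rL^k\,v\cdot e$. This limit is $rh(u)$, locally uniformly in $u$.

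By (E.5), the convergence also holds in the uniform norm and in every $p$-norm on $|u|\le L$. The error $f_L-f_*$ is $o(L^{-k})$, and it is $O(L^{-k-2})$ if $\zeta=0$. This proves both claims. ∎

**Theorem 1 (upper bound, restated).** *If $g$ is admissible and $k=k(g)<\infty$, then $\limsup L^{k+1/p}E_{L,p}(g)\le\mu_{k,p}\Delta(g)$. If $k(g)=\infty$, the error decays faster than every power of $L$.*

*Proof.* Fix $0<\eta<1$, and take a real even $F$ that is nearly extremal in (2). By (A.1), $F$ and its derivatives are bounded on $\mathbb R$. Let $F_0$ be a real even Schwartz function with spectrum in $[-1,1]$ and $|F_0|\le F_0(0)=1$.

For small $\epsilon>0$, the function $F((1-2\epsilon)u)F_0(\epsilon u)$ is a Schwartz function with spectrum in $[-1+\epsilon,1-\epsilon]$. Its weighted norm in (2) exceeds that of $F$ by a factor of at most $(1-2\epsilon)^{-k-1/p}$. There is therefore an even $\varphi\in C_c^\infty(-1,1)$ with
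$$\int\varphi=1,\qquad\Big\|u^k\int\varphi(t)\cos(ut)\,dt\Big\|_{p,\mathbb R}\le\mu_{k,p}+\eta.$$

Choose a smooth $\varrho$ with $\varrho(t)+\varrho(-t)=1$ that vanishes for $t\le-\eta/2$, and set
$$\xi=2\varrho\varphi.\tag{E.6}$$
Then $\xi$ has the same cosine transform as $\varphi$. Apply Proposition E.1 with $\zeta=0$ and with an $f_0$ that attains $r|d|=\Delta(g)$. Since the error is nonincreasing in the depth,
$$\limsup L^{k+1/p}E_{L,p}(g)\le(1+6\eta)^{k+1/p}(\mu_{k,p}+\eta)\Delta(g).$$
Let $\eta\to0$. If $k(g)=\infty$, the proposition applies with every $k$. ∎

## F The gain from magic

**Lemma 4.1 (restated).** *We have $p_M(R_a(t))\le(\sqrt2-1)|t|$ and $p_M(R(v))\ge(\sqrt2-1)|v|-O(|v|^2)$.*

*Proof.* By duality [18], $1+M(\rho)$ is the maximum of $\operatorname{Tr}(W\rho)$ over all $W\ge0$ whose expectation in every stabilizer state is at most one. Writing $W$ as a multiple of $\mathbf 1+\nu\cdot\sigma$ gives, for the Bloch vector $s$,
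$$M=\max_{|\nu|\le1}\frac{\nu\cdot s-\tau}{1+\tau},\qquad\tau=\max_a|\nu_a|.\tag{F.1}$$

For the upper bound, rotate $s$ about $e_x$; the other axes are Clifford equivalent. By (F.1), $M$ is a Lipschitz function of the angle. Wherever it is differentiable, its derivative is $(\nu_zs_y-\nu_ys_z)/(1+\tau)$ for any maximizer $\nu$. If $M=0$, take $\nu=0$.

If $M>0$, a maximizer satisfies $|\nu|=1$, $\nu\cdot s\ge\tau$ and $\nu_as_a\ge0$ for every $a$. The sign conditions give $|\nu_zs_y-\nu_ys_z|\le\tau$, while $|\nu\times s|^2\le1-\tau^2$. The derivative is thus bounded in absolute value by
$$\frac{\min\{\tau,\sqrt{1-\tau^2}\}}{1+\tau}\le\sqrt2-1.$$
Integration proves the upper bound.

For the lower bound, Clifford conjugation lets us assume $|v_x|\ge|v_y|\ge|v_z|$ and $v\ne0$. Put $t=|v_y/v_x|$, so that $|v|\le|v_x|\sqrt{1+2t^2}$. The gate sends the stabilizer vector $e_z$ to $(v_y,-v_x,1)+O(|v|^2)$.

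In (F.1), take $\nu$ to be the unit vector along $(\pm c,\pm1,1)$, with matching signs and $c=\min\{1,2t\}$. This gives
$$p_M(R(v))\ge\frac{1+ct}{(1+\sqrt{2+c^2})\sqrt{1+2t^2}}\,|v|-O(|v|^2).$$
For $t\le1/2$, the coefficient equals $\big(\sqrt2+(1+2t^2)^{-1/2}\big)^{-1}\ge\sqrt2-1$. For $1/2\le t\le1$, we have
$$3(1+t)^2-4(1+2t^2)=(5t-1)(1-t)\ge0,$$
so the coefficient is at least $2/(3+\sqrt3)>\sqrt2-1$. ∎

**Theorem 2 (restated).** *Let $g$ be admissible and $d_0=\operatorname{dist}(g'(0)/r,\mathbb Z)$. For every $\kappa\ge0$,*
$$L\,E_{L,\infty}(g;\kappa/L)\to r\big(d_0-(1+\sqrt2)\kappa\big)_+.$$

*Proof.* Consider circuits of depth at most $L$ with $P_M\le\kappa/L$. Let $\vartheta_j$ be the rotation angle between $O(V_j)$ and the nearest Clifford rotation. By (F.1) the power is continuous, and it vanishes only on Clifford gates. Compactness therefore gives $\max_j\vartheta_j\to0$. Lemma 4.1 then yields
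$$\sum_j\vartheta_j\le(1+\sqrt2+o(1))\,\kappa/L.$$
Replacing each gate by its nearest Clifford gate changes the model function by at most $r\sum_j\vartheta_j$. By Theorem 1, Lemma 2.1 and Proposition 3.1, we have $LE_{L,\infty}(g)\to rd_0$. This proves the lower bound, and also the whole statement if $\kappa=0$ or $d_0=0$.

Otherwise, fix $0<c<\min\{d_0,(1+\sqrt2)\kappa\}$. Take a Clifford function with $f_0-g=rdx+O(x^2)$ and $|d|=d_0$. Choose an even $\varphi\in C_c^\infty(-1,1)$ with integral one that is nonincreasing on $[0,1]$ and constant on $[0,1-\eta]$.

Define $\xi$ by (E.6). Let $\zeta_0=-2\varphi'$ for $t>0$ and $\zeta_0=0$ for $t\le0$. Then $\zeta_0$ is smooth and nonnegative, and
$$\int\zeta_0=2\varphi(0)\le\frac1{1-\eta},\qquad u\int\xi(t)\cos(ut)\,dt=\int\zeta_0(t)\sin(ut)\,dt.$$

Apply Proposition E.1 with $k=1$ and $\zeta=c\operatorname{sgn}(d)\,\zeta_0$. The circuits have depth at most $(1+6\eta)L$. By the proposition and Lemma 4.1,
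$$\|f_L-g\|_\infty\le\frac{r(d_0-c)+o(1)}{(1-\eta)L},\qquad P_M\le\frac{(\sqrt2-1)c+o(1)}{(1-\eta)L}.$$

Given a depth $L'$, take $L=\lfloor L'/(1+6\eta)\rfloor$. Since $(\sqrt2-1)c<\kappa$, we have $P_M\le\kappa/L'$ when $\eta$ is small and $L'$ is large. Let $L'\to\infty$ and then $\eta\to0$. Finally, let $c$ increase to $\min\{d_0,(1+\sqrt2)\kappa\}$. ∎
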